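\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\utr}{u^\dagger}
\newcommand{\hu}{\hat u}
\let\eps=\varepsilon

\begin{document}

\title{Asymptotic Optimality of MAP Estimators with a Fixed Gaussian Prior
for the Periodic 2D Navier--Stokes Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the initial condition of the periodic
two-dimensional Navier--Stokes equation, with steady forcing and any fixed
viscosity $\nu>0$. The velocity is measured, with Gaussian noise, on an
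$n\times n$ grid at fixed times $0<t_1<\dots<t_L$. The prior is
$\cN(0,A^{-\alpha})$, where $A$ is the Stokes operator and $\alpha>1$, and it
does not depend on $n$. We prove that, as $n\to\infty$, the {\em maximum a
posteriori} (MAP, or 4DVAR) estimator is consistent for every truth of
positive Sobolev regularity. For a truth drawn from the prior we find the
estimator to leading order in $L^2$: it is the projection of the truth onto
the Stokes eigenvalues below $\Lambda=\log n/(\nu t_1)$. Its squared error is
then asymptotic in probability to $\Lambda^{1-\alpha}/(\pi(\alpha-1))$,
whatever the forcing. We also find the exact error in the state at time
$t_1$. Under the joint law of truth and data, no estimator improves on either
constant, and the MAP estimator is the centre of an asymptotically smallest
credible ball.
\end{abstract}

\section{Introduction}

Variational data assimilation, or 4DVAR, estimates the initial state $u$ of a
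fluid by minimising
\begin{equation}\label{eq:I}
 I(u)=\Phi(u;y)+\tfrac12\|u\|_E^2 ,
\end{equation}
where $\Phi$ measures the misfit to the data $y$. Dashti, Law, Stuart and
Voss \cite{DLSV} gave this procedure a Bayesian meaning on function space. If
$E$ is the Cameron--Martin space of a Gaussian prior $\mu_0$, then the
minimisers of $I$ are MAP estimators, that is, centres of small balls of
asymptotically maximal posterior mass. They also proved a form of
consistency. However, when the truth $\utr$ lies outside $E$, as it does
$\mu_0$-almost surely, their result concerns only the fitted observations.
They note, too, that it says nothing about the spread of the posterior.

Two questions remain. Does the MAP estimator recover a truth which looks like
a draw from the prior? Is any accuracy lost by using it in place of the whole
posterior? We answer both for the Navier--Stokes model of \cite{DLSV}, in the
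limit of many observations.

Let the velocity be observed on an $n\times n$ grid in the torus $[-1,1)^2$,
at times $0<t_1<\dots<t_L$, with noise of standard deviation $\gamma$. Let
$\mu_0=\cN(0,A^{-\alpha})$ with $\alpha>1$. To see what to expect, drop the
nonlinear term. The Stokes mode with eigenvalue $\lambda$ is then damped by
$\e^{-\nu\lambda t_1}$ and is seen in noise of size $\sigma=2\gamma/n$. So the
data determine the modes below the threshold $\Lambda$ defined next, and say
almost nothing about the others. For a truth drawn from $\mu_0$, the resulting
$L^2$ errors at times $0$ and $t_1$ are $r_n$ and $r_n'$, where
\begin{equation}\label{eq:rates}
 \Lambda=\frac{\log n}{\nu t_1},\qquad
 r_n^2=\frac{\Lambda^{1-\alpha}}{\pi(\alpha-1)},\qquad
 (r_n')^2=\frac{\sigma^2\Lambda}{\pi}.
\end{equation}

For the full equation this reasoning meets three obstacles. First, advection
couples the modes. Standard estimates bound the effect of truncating $\utr$ at
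$\Lambda$ only by a power of $1/\log n$, whereas the noise level is of order
$1/n$. Second, classical backward estimates locate the threshold only up to a
factor which grows with the Reynolds number. Third, with a fixed prior and a
rough truth, the penalty does not keep the minimisers bounded.

We show that, for steady forcing and every fixed viscosity, the linear
prediction is nevertheless exact. Theorem~\ref{t:map} proves that the MAP
estimator $\hu$ is consistent, with a rate, whenever $\utr\in H^s$ for some
$s>0$. For $\mu_0$-almost every $\utr$ it gives, in probability,
\[
 \hu=P_\Lambda\utr+o(r_n),\qquad \|\hu-\utr\|\sim r_n,\qquad
 \|S_{t_1}\hu-S_{t_1}\utr\|\sim r_n' .
\]
Here $P_\Lambda$ is the Stokes spectral projection, $S_t$ is the nonlinear
solution map and the norm is that of $L^2$. Theorem~\ref{t:opt} proves that,
when the truth is drawn from $\mu_0$, no estimator has a smaller constant at
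either time. This includes the posterior mean. The MAP estimator is defined
through balls of vanishing radius, and Corollary~\ref{c:post} shows that it is
also an asymptotically best centre for balls which carry almost all the
posterior mass.

The remaining sections are arranged as follows:
\begin{itemize}
\item section~\ref{s:setup} fixes the model and the assumptions;
\item section~\ref{s:freq} shows that solutions with data in $H^s$, $s>0$, can
be matched at time $t_1$, to exponential accuracy, from band-limited data;
\item section~\ref{s:map} finds the asymptotics of the MAP estimator;
\item section~\ref{s:opt} proves optimality and describes the posterior;
\item section~\ref{s:app} specialises to the prior used in \cite{DLSV} and
states the limits of the results.
\end{itemize}

We turn to earlier work. The Bayesian formulation of this inverse problem is
due to Cotter, Dashti, Robinson and Stuart \cite{CDRS}. We use the
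identification of MAP estimators from \cite{DLSV} in the completed form proved
by Lambley \cite{Lam}. For the heat equation, and other severely ill-posed
problems which are diagonal in the eigenbasis of the prior, fixed Gaussian
priors are analysed in \cite{KVZ,ASZ}. Rates for MAP estimators in nonlinear
problems are proved in \cite{NGW}, with a tuned penalty and a truth for which
the penalty is finite. Truths with infinite penalty are treated in \cite{HM},
for deterministic noise, under two-sided Sobolev bounds on the forward map.
Such bounds exclude backward parabolic problems.

The closest work is that of Nickl and Titi \cite{NT}. For $N$ observations at
random points they prove posterior contraction at rate $(\log N)^{-1/2}$. Their
prior shrinks with $N$, and their truth lies in its Cameron--Martin space. They
also prove a minimax lower bound of order $1/\log N$ on $H^2$ balls, using
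unforced solutions on which the nonlinearity vanishes. Konen and Nickl
\cite{KN} prove a Bernstein--von Mises theorem, with optimal constants for the
state at positive times. They use a shrinking prior, a smooth truth and
observations which extend down to time zero, so that the problem is only mildly
ill-posed. Here the prior is fixed, the truth may be rough, the problem is
severely ill-posed, and the upper and lower bounds agree in the constant.

Several of our tools are classical. Dirichlet quotients were used for backward
uniqueness by Bardos and Tartar \cite{BT}, and the cancellation behind
Lemma~\ref{l:one} is exploited in \cite{CFKM}. The use of complex time to
obtain convexity estimates goes back to \cite{KP,AN}. For time analyticity of
Navier--Stokes solutions, and for the squeezing property, of which the second
inequality in Theorem~\ref{t:flow}(i) is a sharpened form, see Foias and Temam
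\cite{FT}. The duality step in Lemma~\ref{l:lin} is the usual one from
approximate controllability. The lower bounds rest on the integration by parts
behind the van Trees inequality, with parameter-dependent directions as in
\cite{GL}. The difficulty there is to construct these directions with control
of their derivatives. We do so by solving the linearised equation in a Gaussian
Sobolev space.

\section{Set-up}\label{s:setup}

Let $H$ be the space of divergence-free, mean-zero $L^2$ vector fields on the
torus $[-1,1)^2$, with norm $\|\cdot\|$. The Stokes operator $A$ has an
orthonormal eigenbasis $\{e_j\}$ of real trigonometric fields. Its eigenvalues
$\lambda_j$ are the numbers $\pi^2|k|^2$, $k\in\mathbb Z^2\setminus\{0\}$, so
\[
 N(\lambda):=\#\{j:\lambda_j\le\lambda\}\sim\lambda/\pi .
\]
We write $H^s$ for the space with norm $\|u\|_s=\|A^{s/2}u\|$, $P_\lambda$ for
the projection onto the eigenvalues $\lambda_j\le\lambda$, and
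$Q_\lambda=\mathrm{Id}-P_\lambda$. The Navier--Stokes equation is
\begin{equation}\label{eq:NS}
 v'+\nu Av+B(v,v)=f,\qquad v(0)=u,
\end{equation}
where $B(v,w)$ is the Leray projection of $v\cdot\nabla w$. We put
$S_tu=v(t)$.

\begin{assumption}\label{a:main}
The following are fixed as $n\to\infty$.
\begin{itemize}
\item[(i)] The viscosity $\nu>0$ and the time-independent force $f\in H$.
\item[(ii)] The times $0<t_1<\dots<t_L$ and the noise level $\gamma>0$. The
data are
\[
 y_{\ell,x}=(S_{t_\ell}\utr)(x)+\gamma\zeta_{\ell,x},\qquad 1\le\ell\le L,
\]
where $x$ runs over the $n^2$ points of $(2/n)\mathbb Z^2$ in the torus, and
the $\zeta_{\ell,x}$ are independent standard Gaussian vectors in
$\mathbb R^2$.
\item[(iii)] The prior $\mu_0=\cN(0,A^{-\alpha})$, with $\alpha>1$.
\end{itemize}
\end{assumption}

\begin{remark}
Replacing $t$ by $\nu t$ divides $B$ and $f$ by $\nu$, and preserves every
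property of them used below. We therefore take $\nu=1$ in
sections~\ref{s:setup}--\ref{s:opt} and write $T=t_1$, so that
$\e^{\Lambda T}=n$. Constants $C$ may depend on the quantities in
Assumption~\ref{a:main}, but never on $n$.
\end{remark}

We use the standard theory of \eqref{eq:NS}; see \cite{CF}. On the torus,
\begin{equation}\label{eq:cancel}
 \la B(w,w),w\ra=\la B(w,w),Aw\ra=0 .
\end{equation}
For $u\in H$ there is a unique solution. It is strong for $t>0$, depends
continuously on $u$ in $H$, and satisfies
\begin{equation}\label{eq:apriori}
 \|S_tu\|+t^{1/2}\|S_tu\|_1\le C(1+\|u\|),\qquad 0<t\le t_L .
\end{equation}
Put $R_mw=-B(m,w)-B(w,m)$. For $0<\kappa<1$, Sobolev embedding and the algebra
property of $H^{1+\kappa/2}$ give
\begin{gather}
 \|R_mw\|\le C\|m\|_{1+\kappa/2}\|w\|_1,\qquad
 \|R_mw\|_{-1}\le C\|m\|_{1+\kappa/2}\|w\|,\label{eq:B1}\\
 \|B(m,w)\|_{-1/4}\le C\|m\|_1\|w\|_1,\qquad
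 \|B(m,w)\|_{\kappa/2}\le C\|m\|_{1+\kappa/2}\|w\|_{1+\kappa/2}.\label{eq:B2}
\end{gather}
By Duhamel's formula, $S_t$ maps bounded sets of $H$ to bounded sets of
$H^{3/2}$ when $t>0$. By interpolation it is continuous into the continuous
vector fields.

The posterior $\mu^y$ has density proportional to $\e^{-\Phi}$ with respect to
$\mu_0$, where
\[
 \Phi(u;y)=\frac1{2\gamma^2}\sum_{\ell,x}|y_{\ell,x}-(S_{t_\ell}u)(x)|^2 .
\]
The Cameron--Martin space is $E=H^\alpha$. Let $B^\delta(z)$ be the open ball
in $H$ with centre $z$ and radius $\delta$. A {\em MAP estimator} is a point
$\hu$ with $\mu^y(B^\delta(\hu))/\sup_z\mu^y(B^\delta(z))\to1$ as $\delta\to0$.
For a centred nondegenerate Gaussian prior and a continuous potential which is
bounded below, MAP estimators exist and are exactly the minimisers of
\eqref{eq:I} over $E$ \cite[Theorem 1.1]{Lam}. This applies here.

With $\sigma=2\gamma/n$, define
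\[
 |d|_n^2=\frac4{n^2}\sum_x|d(x)|^2,\qquad
 \la\xi_\ell,d\ra=\frac2n\sum_x\zeta_{\ell,x}\cdot d(x).
\]
Then $\la\xi_\ell,d\ra\sim\cN(0,|d|_n^2)$ and $|e_j|_n^2\le2$. For fields with
wavenumbers $|k|<n/2$ we have $|d|_n=\|d\|$, so the corresponding coefficients
$\la\xi_\ell,e_j\ra$ are independent standard Gaussians. In general,
\begin{equation}\label{eq:alias}
 \bigl|\,|d|_n-\|d\|\,\bigr|\le Cn^{-3/2}\|d\|_{3/2}.
\end{equation}
To see this, apply the discrete Parseval identity to the part of $d$ with
$|k|\ge n/2$, and use Cauchy--Schwarz within each residue class modulo $n$.
The sum of $|k|^{-3}$ over such $k$ in one class is at most $Cn^{-3}$.

For a fixed $\kappa\in(0,1)$ we write $X_K=\{u:\|u\|_\kappa\le K\}$ and
$\beta=\frac12-\frac\kappa4$. We need the following version of time
analyticity.

\begin{lemma}\label{l:reg}
For $0<t\le t_L$ the map $S_t\colon H^\kappa\to H^{1+\kappa/2}$ is $C^1$, and
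\[
 \|S_tu\|_{1+\kappa/2}+\|DS_t(u)\|_{H^\kappa\to H^{1+\kappa/2}}
 \le C_Kt^{-\beta},\qquad u\in X_K .
\]
For each $a>0$, $S_tu$ and $DS_t(u)$ extend holomorphically in $t$ to a complex
neighbourhood of $[a,t_L]$ which is independent of $u\in X_K$. There $S_tu$
remains $C^1$ in $u$, and both are uniformly bounded in these norms.
\end{lemma}

\begin{proof}
Let $u$ be complex with $\|u\|_\kappa<2K$. Consider
\[
 v\mapsto \e^{-zA}u+\int_0^z\e^{-(z-z')A}\bigl(f-B(v,v)(z')\bigr)\,dz'
\]
on holomorphic functions in the sector $|\arg z|<\pi/4$, $0<|z|<\tau$, with
norm $\sup|z|^\beta\|v(z)\|_{1+\kappa/2}$. The terms containing $u$ and $f$
have norm at most $C(1+K)$. By \eqref{eq:B2}, the bilinear term has norm at
most
\[
 C\sup_{r<\tau}r^\beta\int_0^r(r-r')^{-1/2}(r')^{-2\beta}\,dr'=C\tau^{\kappa/4}.
\]
For small $\tau=\tau(K)$ the map is therefore a contraction on a ball. Its
fixed point is holomorphic in $(z,u)$, and Cauchy's estimate bounds the
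derivative in $u$. For later times write $S_z=S_{z-s}\circ S_s$. By
\eqref{eq:apriori} the sets $S_sX_K$, $\tau/2\le s\le t_L$, are uniformly
bounded in $H^\kappa$. Finitely many such steps and the chain rule complete
the proof.
\end{proof}

\section{Resolved and Unresolved Frequencies}\label{s:freq}

This section is deterministic. Its main result shows that the frequency
threshold of the Stokes flow survives the nonlinearity. Part (ii) replaces
truncation: the high modes of an initial condition can be deleted, with an
exponentially small effect at time $T$, provided the low modes are slightly
adjusted.

\begin{theorem}\label{t:flow}
Let Assumption~\ref{a:main}(i) hold, and let $\kappa,\eps,\eta\in(0,1)$ and
$K>0$. There is $\lambda_0$ such that the following hold for all
$\lambda\ge\lambda_0$ and $u\in X_K$.
\begin{itemize}
\item[(i)] If $u'\in X_K$, $w=u-u'$ and $d=S_Tu-S_Tu'$, then
\[
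 \|P_\lambda w\|\le\eta\|w\|+\e^{(1+\eps)\lambda T}\|d\|,\qquad
 \|Q_\lambda d\|\le\eta\|d\|+\e^{-(1-\eps)\lambda T}\|w\|.
\]
\item[(ii)] There is $h\in P_\lambda H$ with
\[
 \|h-P_\lambda u\|\le\eta\|Q_\lambda u\|,\qquad
 \|S_Th-S_Tu\|\le\e^{-(1-\eps)\lambda T}\|Q_\lambda u\|.
\]
\item[(iii)] If $g\in P_\lambda H$ and $\e^{(1+\eps)\lambda T}\|g\|\le1/\lambda$,
there is $b\in P_{4\lambda}H$ with
\[
 \|b\|\le\e^{(1+\eps)\lambda T}\|g\|,\qquad
 \|S_T(u+b)-S_Tu-g\|\le\eta\|g\|.
\]
\end{itemize}
\end{theorem}

The proof comes at the end of the section, after two lemmas on linear
equations. We state them abstractly because section~\ref{s:opt} uses them in a
different space. Let $\cH$ be a real separable Hilbert space, complexified when
necessary, and let $A\ge1$ be self-adjoint on $\cH$. Its resolvent need not be
compact. Define $\cH^s$, $P_\lambda$ and $Q_\lambda$ as before.

\begin{defn}\label{d:adm}
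Give operators the norm $[R]=\|R\|_{\cH^1\to\cH}+\|R\|_{\cH\to\cH^{-1}}$. A
family of operator-valued functions $R$ on $(0,T)$ is {\em admissible} if:
\begin{itemize}
\item[(i)] there is $\rho\in L^2(0,T)$ with $[R(t)]\le\rho(t)$ for all members;
\item[(ii)] for each $a>0$ there are $b,M>0$ such that every member extends
holomorphically to $a<\mathrm{Re}\,z<T-a$, $|\mathrm{Im}\,z|<b$, with
$[R(z)]\le M$.
\end{itemize}
\end{defn}

Fix such a family. All constants below are uniform over it. The equation
\begin{equation}\label{eq:lin}
 w'+Aw=R(t)w
\end{equation}
is well posed in $\cH$ by the Galerkin method. For $t>0$ its solutions lie
locally in $L^2(\cH^2)\cap H^1(\cH)$. Write $Uw(0)=w(T)$. The functions
$R(T-t)^*$ also form an admissible family, and their solution operator is $U^*$.

The energy inequality gives $\|w(t)\|^2+\int_s^t\|w\|_1^2\le C\|w(s)\|^2$. By
Duhamel's formula,
\begin{equation}\label{eq:heat}
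 \|w(s+\tau)-\e^{-\tau A}w(s)\|
 \le C\Bigl(\int_s^{s+\tau}\rho^2\Bigr)^{1/2}\|w(s)\|
 \le\omega(\tau)\|w(s)\|,
\end{equation}
where $\omega(\tau)\to0$ as $\tau\to0$.

Set $F=\log\|w\|$ and $q=\|w\|_1^2/\|w\|^2$. Suppose that $w$ solves
\eqref{eq:lin} along a segment in the direction $\e^{i\vartheta}$, with
arclength $r$. Then
\begin{equation}\label{eq:F}
 |\partial_rF+q\cos\vartheta|\le[R]\,q^{1/2}.
\end{equation}
Moreover $\la Aw,(A-q)w\ra=\|(A-q)w\|^2$. Hence, for $|\vartheta|<\pi/2$,
\begin{equation}\label{eq:q}
 \partial_rq=\frac{-2\cos\vartheta\,\|(A-q)w\|^2
 +2\,\mathrm{Re}\,\la \e^{i\vartheta}Rw,(A-q)w\ra}{\|w\|^2}
 \le\frac{[R]^2}{2\cos\vartheta}\,q .
\end{equation}
In particular, a nonzero solution cannot reach zero along such a segment.

\begin{lemma}\label{l:mono}
For every $\eps>0$ there is $C_\eps$ such that every nonzero solution of
\eqref{eq:lin} satisfies
\[
 q(t)\le(1+\eps)q(s)+C_\eps,\qquad 0<s\le t\le T .
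\]
\end{lemma}

\begin{proof}
By \eqref{eq:q} with $\vartheta=0$, $q$ grows by a factor arbitrarily close to
one on intervals of length $2a$, if $a$ is small. It is thus enough to treat
$2a\le s\le t\le T-2a$ for a fixed $a$. Take $b,M$ from Definition~\ref{d:adm}.

The solution extends holomorphically to
\[
 \Omega=\{x+iy:\ x<T-a,\ |y|<\min(b,\,x-3a/2)\}.
\]
Indeed, the Galerkin approximations started from $P_\lambda w(3a/2)$ solve
linear equations with bounded holomorphic coefficients. Along directions
$|\vartheta|\le\pi/4$ they satisfy $\partial_r\|w\|_1^2\le M^2\|w\|_1^2$, so
they are uniformly bounded in $\cH^1$ on $\Omega$. Vitali's theorem gives the
extension. It solves \eqref{eq:lin} by the identity theorem, and so
$Aw=Rw-w'\in\cH$.

Fix $0<\delta<\min(b,a/2)$. If $t-s\le2\delta$, then
$q(t)\le\e^{M^2\delta}q(s)$. Otherwise put $x_0=s+\delta$ and $x_1=t-\delta$.
For $|y|\le\delta$, apply \eqref{eq:q} on the segments from $s$ to $x_0+iy$ and
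from $x_1+iy$ to $t$. This gives
\[
 q(x_0+iy)\le\e^{M^2\delta}q(s),\qquad q(t)\le\e^{M^2\delta}q(x_1+iy).
\]
Continuing horizontally from $x_0+iy$ shows that $w\ne0$ and $q\le Cq(s)$ on
the rectangle $[x_0,x_1]\times[-\delta,\delta]$.

On this rectangle $F$ is smooth and subharmonic, so the outward flux of
$\nabla F$ is nonnegative. By \eqref{eq:F}, both $\partial_xF+q$ and
$\partial_yF$ are bounded by $Cq(s)^{1/2}$. Therefore
\[
 \int_{-\delta}^{\delta}q(x_1+iy)\,dy
 \le\int_{-\delta}^{\delta}q(x_0+iy)\,dy+Cq(s)^{1/2}.
\]
It follows that $q(t)\le\e^{2M^2\delta}q(s)+C\delta^{-1}q(s)^{1/2}$. Choose
$\delta$ small and use Young's inequality.
\end{proof}

\begin{lemma}\label{l:lin}
Let $\eps,\eta\in(0,1)$. For all large $\lambda$, uniformly over the admissible
family:
\begin{itemize}
\item[(a)] $\|P_\lambda w\|\le\eta\|w\|+\e^{(1+\eps)\lambda T}\|Uw\|$ for all
$w\in\cH$;
\item[(b)] $\|Q_\lambda Uw\|\le\eta\|Uw\|+\e^{-(1-\eps)\lambda T}\|w\|$ for all
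$w\in\cH$;
\item[(c)] for each $g\in Q_\lambda\cH$ there is $p\in P_\lambda\cH$ with
$\|p\|\le\eta\|g\|$ and $\|U(g+p)\|\le\e^{-(1-\eps)\lambda T}\|g\|$;
\item[(d)] for each $g\in P_\lambda\cH$ there is $p\in P_{4\lambda}\cH$ with
$\|p\|\le\e^{(1+\eps)\lambda T}\|g\|$ and $\|Up-g\|\le\eta\|g\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w(t)$ be the solution starting from $w\ne0$, and let $0<\tau\le T$. For any
$\eps'>0$, \eqref{eq:F} gives
\[
 \Bigl|F(s)-F(t)-\int_s^tq\Bigr|\le\eps'\int_s^tq+C .
\]
Use Lemma~\ref{l:mono} to compare $q$ at the times
$t\tau/T\le t\le T-\tau+t\tau/T$, and integrate over $t\in(0,T)$. Choosing
$\eps'$ with $(1+\eps')^2/(1-\eps')=1+\eps/3$, we get
\begin{align}
 \tfrac\tau T\bigl(F(0)-F(T)\bigr)
 &\le(1+\tfrac\eps3)\bigl(F(0)-F(\tau)\bigr)+C,\label{eq:c1}\\
 F(T-\tau)-F(T)
 &\le(1+\tfrac\eps3)\tfrac\tau T\bigl(F(0)-F(T)\bigr)+C,\label{eq:c2}
\end{align}
with $C$ independent of $\tau$. We take $\tau=k/\lambda$, with $k$ to be chosen.

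(a) We may assume that $F(0)-F(T)\ge(1+\eps)\lambda T$, since otherwise the
claim is trivial. Then \eqref{eq:c1} gives
$\|w(\tau)\|\le C\e^{-(1+\eps/2)k}\|w\|$. By \eqref{eq:heat},
\[
 \|P_\lambda w\|\le\e^k\|\e^{-\tau A}w\|
 \le\bigl(C\e^{-\eps k/2}+\e^k\omega(k/\lambda)\bigr)\|w\|.
\]
Take $k$ large, and then $\lambda$ large.

(b) We may assume that $F(0)-F(T)\le(1-\eps)\lambda T$. By \eqref{eq:heat} and
\eqref{eq:c2},
\[
 \|Q_\lambda Uw\|\le(\e^{-k}+\omega(\tau))\|w(T-\tau)\|
 \le C\bigl(\e^{-k}+\omega(k/\lambda)\bigr)\e^{(1-\eps/2)k}\|Uw\|,
\]
and we conclude in the same way.

In the remaining parts, fixed constant factors are absorbed by decreasing
$\eps,\eta$ and increasing $\lambda$.

(c) Apply (b) to $U^*$ and absorb the high modes on the left. This gives
\begin{equation}\label{eq:dual}
 \|Q_\lambda U^*\phi\|\le\eta\|P_\lambda U^*\phi\|
 +\e^{-(1-\eps)\lambda T}\|\phi\|,\qquad\phi\in\cH .
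\end{equation}
Let $\|g\|=1$. Then $\la-Ug,\phi\ra$ is at most the right side of
\eqref{eq:dual}. That side is the support function of the weakly compact convex
set
\[
 \{Up+r:\ p\in P_\lambda\cH,\ \|p\|\le\eta,\ \|r\|\le\e^{-(1-\eps)\lambda T}\}.
\]
By the Hahn--Banach theorem, $-Ug$ belongs to this set.

(d) Inequality \eqref{eq:dual}, at $4\lambda$ and with $\eps=1/4$, gives
$\|U^*\phi\|\le2\|P_{4\lambda}U^*\phi\|+\e^{-3\lambda T}\|\phi\|$. Combine this
with (a) for $U^*$. For $\|g\|=1$ and large $\lambda$ we get
\[
 \la g,\phi\ra\le2\eta\|\phi\|+2\e^{(1+\eps)\lambda T}\|P_{4\lambda}U^*\phi\|.
\]
The same separation argument applies.
\end{proof}

\begin{proof}({\em of Theorem~\ref{t:flow}})
The difference $S_tu-S_tu'$ solves \eqref{eq:lin} with $R(t)=R_{m(t)}$, where
$m(t)=\frac12(S_tu+S_tu')$. For $u=u'$ the solution operator is $DS_T(u)$. By
\eqref{eq:B1} and Lemma~\ref{l:reg}, these coefficients form an admissible
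family, with $\rho=Ct^{-\beta}$, as $u,u'$ range over $X_{2K+1}$. Part (i) is
therefore Lemma~\ref{l:lin}(a),(b).

For fixed $g\in H^\kappa\setminus\{0\}$ and $U=DS_T(v)$, the vector $p$ in (c)
or (d) can be chosen continuously in $v\in X_{2K+1}$. Indeed, for large
$\lambda$ both required inequalities can be met with their right sides halved.
Divide each left side by its right side, and let $p(v)$ minimise the sum of the
two squares. Then $p(v)$ satisfies both inequalities. It is continuous because
it minimises a strictly convex quadratic in finitely many variables, with
continuous coefficients.

(ii) Let $g=-Q_\lambda u$, which we may assume is nonzero, and take $p(\cdot)$
from (c). If $b\in P_\lambda H$ and $\|b\|\le\eta\|g\|$, then
$\|b\|_\kappa\le\|g\|_\kappa\le K$. So $u+sg+b\in X_{2K}$ for $0\le s\le1$. By
Peano's theorem the equation
\[
 b'(s)=p\bigl(u+sg+b(s)\bigr),\qquad b(0)=0,
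\]
has a solution on $[0,1]$ with $\|b(s)\|\le\eta\|g\|$. Along it,
$\|\frac{d}{ds}S_T(u+sg+b(s))\|\le\e^{-(1-\eps)\lambda T}\|g\|$. Take
$h=P_\lambda u+b(1)$.

(iii) Take $p(\cdot)$ from (d), and solve $b'=p(u+b)$, $b(0)=0$. The solution
exists on $[0,1]$, since $\|b\|_\kappa\le(4\lambda)^{\kappa/2}/\lambda\le1$.
Along it, $\|\frac d{ds}S_T(u+b(s))-g\|\le\eta\|g\|$. Take $b=b(1)$.
\end{proof}

\section{Consistency and Exact Error of the MAP Estimator}\label{s:map}

In this section the truth $\utr$ is fixed and probabilities refer to the noise.
Define
\[
 \Delta_n^2=\Lambda^{1-\alpha}
 +\sum_j\min\{1,(\lambda_j/\Lambda)^\alpha\}\,\la\utr,e_j\ra^2 .
\]
If $\utr\in H^s$, then $\Delta_n=O\bigl((\log n)^{-\min(s,\alpha-1)/2}\bigr)$.

\begin{theorem}\label{t:map}
Let Assumption~\ref{a:main} hold, and let $\utr\in H^s$ for some $s>0$.
\begin{itemize}
\item[(i)] There is $C_\alpha$, depending only on $\alpha$, such that with
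probability tending to one every MAP estimator satisfies
\[
 \|\hu-\utr\|\le C_\alpha\Delta_n,\qquad
 \|S_T\hu-S_T\utr\|\le C_\alpha\sigma\Lambda^{\alpha/2}\Delta_n .
\]
\item[(ii)] Suppose also that
\begin{equation}\label{eq:typ}
 \|P_\lambda\utr\|_\alpha^2\sim\lambda/\pi\quad\mbox{as }\lambda\to\infty .
\end{equation}
Then, in probability and uniformly over all MAP estimators,
\[
 \frac{\|\hu-P_\Lambda\utr\|}{r_n}\to0,\qquad
 \frac{\|S_T\hu-S_T\utr-\sigma P_\Lambda\xi_1\|}{r_n'}\to0 .
\]
Consequently $\|\hu-\utr\|/r_n\to1$ and $\|S_T\hu-S_T\utr\|/r_n'\to1$.
\end{itemize}
\end{theorem}

For $\mu_0$-almost every $\utr$ we have $\utr\in H^s$ for all $s<\alpha-1$, and
\eqref{eq:typ} holds by the strong law of large numbers. Summation by parts
shows that \eqref{eq:typ} implies
\begin{equation}\label{eq:tail}
 \|Q_\lambda\utr\|^2\sim\frac{\lambda^{1-\alpha}}{\pi(\alpha-1)}
 \sim\sum_{\lambda_j>\lambda}\lambda_j^{-\alpha}.
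\end{equation}

Three lemmas precede the proof. The first compares two solutions when only one
of them is known to be bounded. The second uses it to confine $\hu$ to a fixed
set $X_K$, where Theorem~\ref{t:flow} applies. The third approximates the
functional on that set.

\begin{lemma}\label{l:one}
Let $u'\in X_K$, $u\in H$, $u\ne u'$ and $w(t)=S_tu-S_tu'$. The following hold
with constants which may depend on $K$ but not on $u$.
\begin{itemize}
\item[(a)] $\|w(t)\|\le C\|w(s)\|$ for $0\le s\le t\le t_L$.
\item[(b)] $\log(\|w(0)\|/\|w(T)\|)\le C\|w(0)\|_1^2/\|w(0)\|^2$.
\item[(c)] Let $s<t$ belong to $\{0,t_1,\dots,t_L\}$, let $a>0$, and put
$\Gamma=1+\log^+(\|w(s)\|/a)$. Then
\begin{align*}
 \|w(t)\|_1&\le C\Gamma^{1/2}(\|w(t)\|+a),\\
 \|w(t)\|_{3/2}&\le C(1+\|u\|)\Gamma^{3/4}(\|w(t)\|+a).
\end{align*}
\item[(d)] If also $u\in X_K$, then $\|w(t_\ell)\|_{3/2}\le C\|w(0)\|$ for all
$\ell$. For $\ell\ge2$ and $\lambda\ge1$ we then have
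$\|w(t_\ell)\|_{3/2}\le C\|w(T)\|$ and
\[
 \|w(t_\ell)\|\le C\bigl(\|P_\lambda w(T)\|+\lambda^{-1/4}\|w(T)\|\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $w'+Aw+B(w,w)=R_{S_tu'}w$. By \eqref{eq:cancel}, the term $B(w,w)$
contributes to neither $F'$ nor $q'$. So \eqref{eq:F} and \eqref{eq:q} hold on
the real interval $(0,t_L]$, with a bound $\rho=Ct^{-\beta}$ that is independent
of $u$. Thus
\[
 -\tfrac32q-\tfrac12\rho^2\le F'\le-\tfrac12q+\tfrac12\rho^2,\qquad
 q(t)\le Cq(s)\quad(s\le t).
\]
Since $q\ge1$, this proves (a) and (b).

For (c), let $\Gamma_0=1+\log^+(\|w(s)\|/\|w(t)\|)$. Then
$\int_s^tq\le C\Gamma_0$, and hence $q\le C\Gamma_0$ on the second half of
$[s,t]$. Put $\tau=(t-s)/(2\Gamma_0)$. On $[t-\tau,t]$ we obtain
$\|w\|\le C\|w(t)\|$ and $\|w\|_1\le C\Gamma_0^{1/2}\|w(t)\|$. On that interval
$w'+Aw=R_mw$, where $m$ is the mean of the two solutions, and
$\|m\|_1\le C(1+\|u\|)$ by \eqref{eq:apriori}. Duhamel's formula and
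\eqref{eq:B2} give
\[
 \|w(t)\|_{3/2}\le C\Bigl(\tau^{-1/4}+(1+\|u\|)\int_0^\tau r^{-7/8}\,dr\Bigr)
 \Gamma_0^{1/2}\|w(t)\|.
\]
For $0\le c\le1$ the function $x\mapsto x(1+\log^+(\|w(s)\|/x))^c$ is
nondecreasing. Replacing $x=\|w(t)\|$ by $x+a$ yields (c).

The first two bounds in (d) follow from (a) and (c), with $a=\|w(s)\|$. For the
last we may assume that $\lambda$ is large. Apply \eqref{eq:heat} on
$[T,T+\lambda^{-1/2}]$, where $[R_m]$ is bounded, and then use (a).
\end{proof}

We now fix the notation for the rest of the section. Choose
$0<\kappa<\min(1,s,\alpha-1)$, and then $0<\theta<1/4$ with
$(1+\theta)/(1-2\theta)\le\alpha-\kappa$. Fix $0<\eps\le1/2$. Put
$\Lambda_\pm=(1\pm\eps)\Lambda$, and let $P_\pm,Q_\pm$ be the corresponding
projections. Note that
\begin{equation}\label{eq:exp}
 \e^{-(1-\eps/3)\Lambda_+T}\le n^{-1-\eps/3},\qquad
 \e^{(1+\eps)\Lambda_-T}=n^{1-\eps^2}.
\end{equation}
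We use Theorem~\ref{t:flow} at $\Lambda_+$ with parameter $\eps/3$, and at
$\Lambda_-$ with parameter $\eps$. Since $\Lambda\to\infty$, we may let $\eta$
tend to zero slowly with $n$.

We work on the event where, for all $\ell$ and for
$\lambda\in\{\Lambda_-,\Lambda,\Lambda_+\}$,
\begin{equation}\label{eq:event}
\begin{gathered}
 \sum_{\ell,x}|\zeta_{\ell,x}|^2\le C_0n^2,\qquad
 \|\xi_\ell\|_{-1-\theta}\le C_0,\\
 \|Q_+\xi_1\|_{-5/4}\le C_0\Lambda^{-1/8},\qquad
 \bigl|\|P_\lambda\xi_1\|^2-N(\lambda)\bigr|\le C_0\Lambda^{1/2}.
\end{gathered}
\end{equation}
By Markov's and Chebyshev's inequalities, its probability is as close to one as
we wish, for all large $n$, if $C_0$ is large. On this event all estimates are
deterministic. Constants $C$ and terms $o(\cdot)$ may depend on $\utr$, $\eps$
and $C_0$.

Put $d_\ell=d_\ell(u)=\sigma^{-1}(S_{t_\ell}u-S_{t_\ell}\utr)$. The MAP
estimators minimise
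\[
 J(u):=2I(u)-\sum_{\ell,x}|\zeta_{\ell,x}|^2
 =\|u\|_\alpha^2+\sum_\ell\bigl(|d_\ell|_n^2-2\la\xi_\ell,d_\ell\ra\bigr).
\]
Theorem~\ref{t:flow}(ii), \eqref{eq:exp} and Lemma~\ref{l:one}(a) provide
$h\in P_+H$ with
\begin{equation}\label{eq:h}
 \|h-P_+\utr\|\le o(1)\|Q_+\utr\|,\qquad\|h\|_\kappa\le2\|\utr\|_\kappa,\qquad
 \|d_\ell(h)\|=o(1).
\end{equation}

\begin{lemma}\label{l:bdd}
There is $K$ such that, for large $n$ and on the event \eqref{eq:event}, every
MAP estimator lies in $X_K$.
\end{lemma}

\begin{proof}
Suppose that $\|u\|\le Cn$. Lemma~\ref{l:one}(c), from time $0$ and with
$a=\sigma$, has $\Gamma\le C\Lambda$. It gives
\begin{equation}\label{eq:smooth}
 \|d_\ell\|_1\le C\Lambda^{1/2}(\|d_\ell\|+1),\qquad
 \|d_\ell\|_{3/2}\le C(1+\|u\|)\Lambda^{3/4}(\|d_\ell\|+1).
\end{equation}
From \eqref{eq:alias}, and by interpolation to $H^{1+\theta}$, we deduce
\begin{align}
 \bigl|\,|d_\ell|_n-\|d_\ell\|\,\bigr|&\le o(1)(\|d_\ell\|+1),\label{eq:norms}\\
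 |\la\xi_\ell,d_\ell\ra|&\le C(1+\|u\|)^{2\theta}\Lambda^{(1+\theta)/2}
 (\|d_\ell\|+1).\label{eq:noise}
\end{align}
With \eqref{eq:h}, these bounds give $J(h)\le C\Lambda^{\alpha-\kappa}$. Since
$J(u)\ge\|u\|_\alpha^2-C_0n^2$, we have $\|\hu\|\le Cn$. So the same bounds
apply to $\hu$.

Now $J(\hu)\le J(h)$ and Young's inequality yield
\[
 \|\hu\|_\alpha^2+\tfrac14\sum_\ell\|d_\ell(\hu)\|^2
 \le C\Lambda^{\alpha-\kappa}+C(1+\|\hu\|)^{4\theta}\Lambda^{1+\theta}.
\]
The last term is at most
$\frac12\|\hu\|^2+C\Lambda^{(1+\theta)/(1-2\theta)}$. By the choice of $\theta$,
\[
 \|\hu\|_\alpha^2+\|d_1(\hu)\|^2\le C\Lambda^{\alpha-\kappa}.
\]

Let $w=\hu-h$. Then $\|w\|_\alpha\le C\Lambda^{(\alpha-\kappa)/2}$ and
$\|S_T\hu-S_Th\|\le C\Lambda^{\alpha/2}/n$. If $\|w\|>n^{-1/2}$, then
Lemma~\ref{l:one}(b) with $u'=h$ gives
\[
 \Lambda\le C\|w\|_1^2/\|w\|^2\le C(\|w\|_\alpha/\|w\|)^{2/\alpha},
\]
so that $\|w\|\le C\Lambda^{-\kappa/2}$. This bound also holds if
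$\|w\|\le n^{-1/2}$. Therefore
$\|w\|_\kappa\le\|w\|^{1-\kappa/\alpha}\|w\|_\alpha^{\kappa/\alpha}\le C$.
\end{proof}

\begin{lemma}\label{l:quad}
Let $z=P_+\xi_1$. For every $K$, uniformly in $u\in X_K\cap E$ and on the event
\eqref{eq:event},
\[
 J(u)=\|u\|_\alpha^2+\|d_1-z\|^2-\|z\|^2+\sum_{\ell\ge2}\|d_\ell\|^2
 +o\Bigl(\Lambda+\sum_\ell\|d_\ell\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:norms} we may replace $|d_\ell|_n$ by $\|d_\ell\|$. For
$\ell\ge2$, Lemma~\ref{l:one}(d) gives
$|\la\xi_\ell,d_\ell\ra|\le C\|d_1\|=o(\Lambda+\|d_1\|^2)$. By
Theorem~\ref{t:flow}(i) and \eqref{eq:exp},
$\|Q_+d_1\|\le o(1)(\|d_1\|+1)$. Using \eqref{eq:smooth},
\[
 |\la\xi_1,Q_+d_1\ra|\le C_0\Lambda^{-1/8}\|Q_+d_1\|^{1/6}\|d_1\|_{3/2}^{5/6}
 \le o(\Lambda^{1/2})(\|d_1\|+1).
\]
The remaining terms with $\ell=1$ are $\|d_1\|^2-2\la z,d_1\ra$.
\end{proof}

\begin{proof}({\em of Theorem~\ref{t:map}})
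We first improve the competitor $h$ so that it also fits the resolved part of
the noise. Apply Theorem~\ref{t:flow}(iii) at $h$, with $\lambda=\Lambda_-$ and
$g=\sigma P_-\xi_1$. This is permitted because
$n^{1-\eps^2}\|g\|\le Cn^{-\eps^2}\Lambda^{1/2}$. We obtain $b$ such that
$\|b\|_\alpha$ decays like a power of $n$, and
\[
 \|d_1(h+b)-P_-\xi_1\|=o(\Lambda^{1/2}).
\]
By \eqref{eq:event}, $\|P_{\sqrt\Lambda}\,\xi_1\|\le C_0\Lambda^{(1+\theta)/4}$.
So Lemma~\ref{l:one}(d), with $\lambda=\sqrt\Lambda$, gives
$\|d_\ell(h+b)\|=o(\Lambda^{1/2})$ for $\ell\ge2$. Also
$\|(P_+-P_-)\xi_1\|^2\sim2\eps\Lambda/\pi$ and $\|z\|^2\le\Lambda$.
Lemmas~\ref{l:bdd} and~\ref{l:quad} now give
\begin{align*}
 J(h+b)&\le\|h\|_\alpha^2-\|z\|^2+2\eps\Lambda/\pi+o(\Lambda),\\
 J(\hu)&\ge\|\hu\|_\alpha^2+\tfrac12\|d_1(\hu)-z\|^2-\|z\|^2-o(\Lambda).
\end{align*}

The definition of $\Delta_n$ implies
\[
 \|Q_-\utr\|+\Lambda^{-\alpha/2}\|P_+\utr\|_\alpha\le C_\alpha\Delta_n,\qquad
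 \Lambda\le\Lambda^\alpha\Delta_n^2 .
\]
By \eqref{eq:h}, $\|h-P_+\utr\|_\alpha=o(\Lambda^{\alpha/2}\Delta_n)$. Hence
$J(\hu)\le J(h+b)$ becomes
\begin{equation}\label{eq:key}
 \|\hu\|_\alpha^2+\tfrac12\|d_1(\hu)-z\|^2
 \le\|P_+\utr\|_\alpha^2+\eps\Lambda+o(\Lambda^\alpha\Delta_n^2).
\end{equation}

(i) From \eqref{eq:key}, $\|d_1(\hu)\|\le C_\alpha\Lambda^{\alpha/2}\Delta_n$
and $\|Q_-(\hu-\utr)\|\le C_\alpha\Delta_n$. Theorem~\ref{t:flow}(i) gives
\begin{equation}\label{eq:low}
\begin{split}
 \|P_-(\hu-\utr)\|&\le o(1)\|\hu-\utr\|+n^{1-\eps^2}\sigma\|d_1(\hu)\|\\
 &\le o(1)\bigl(\|\hu-\utr\|+\Delta_n\bigr).
\end{split}
\end{equation}
Thus $\|\hu-\utr\|\le C_\alpha\Delta_n$ for large $n$. The constant does not
depend on $C_0$, so (i) follows.

(ii) Under \eqref{eq:typ}, $\Delta_n\le C_\alpha r_n$ for large $n$. By
\eqref{eq:low}, $\|P_-(\hu-\utr)\|=o(r_n)$. Consequently
$\|P_-\hu\|_\alpha^2=\|P_-\utr\|_\alpha^2+o(\Lambda)$. Subtract this from
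\eqref{eq:key}. For large $n$,
\[
 \|Q_-\hu\|_\alpha^2+\tfrac12\|d_1(\hu)-z\|^2
 \le\|(P_+-P_-)\utr\|_\alpha^2+\eps\Lambda+o(\Lambda)\le2\eps\Lambda .
\]
It follows that
\[
 \|\hu-P_\Lambda\utr\|\le\|P_-(\hu-\utr)\|+\|Q_-\hu\|+\|(P_\Lambda-P_-)\utr\|
 \le C_\alpha\eps^{1/2}r_n ,
\]
and that $\|d_1(\hu)-P_\Lambda\xi_1\|\le3(\eps\Lambda)^{1/2}$. Since $\eps$ and
$C_0$ are arbitrary, the two approximations follow. The last assertion follows
from \eqref{eq:tail} and \eqref{eq:event}.
\end{proof}

\section{Optimality and the Spread of the Posterior}\label{s:opt}

The truth is now denoted by $u$ and is drawn from $\mu_0$, independently of the
noise. The symbols $\bbP$ and $\bbE$ refer to the joint law of $(u,y)$. An
estimator is any measurable $H$-valued function of $y$.

\begin{theorem}\label{t:opt}
Let Assumption~\ref{a:main} hold. For every $c<1$ and all sequences of
estimators $\tilde u_n$ and $\tilde v_n$,
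\[
 \bbP\bigl(\|\tilde u_n-u\|\le c\,r_n\bigr)\to0,\qquad
 \bbP\bigl(\|\tilde v_n-S_Tu\|\le c\,r_n'\bigr)\to0 .
\]
\end{theorem}

We first set up an integration by parts formula. Lemma~\ref{l:fields} then
constructs the directions in which it is used.

Fix $0<\kappa<\min(1,\alpha-1)$, so that $\mu_0(H^\kappa)=1$. Let $\bbD$ be the
Gaussian Sobolev space with norm
\[
 \|\psi\|_\bbD^2=\bbE\psi^2+\sum_j\bbE(\partial_j\psi)^2,
\]
where $\partial_j$ is the derivative along $\lambda_j^{-\alpha/2}e_j$. We use
the divergence operator \cite[Proposition 1.3.1]{Nua}. It is a linear map
$\delta\colon\bbD\otimes E\to L^2(\mu_0)$, of norm at most one, such that
$\bbE[D\psi\,a]=\bbE[\psi\,\delta(a)]$ for $\psi\in\bbD$. It satisfies the
product rule $\delta(\psi a)=\psi\delta(a)-D\psi\,a$ when $\psi$ and $D\psi$ are
bounded. Also $\delta(e_j)=\lambda_j^\alpha u_j$, where $u_j=\la u,e_j\ra$.

Suppose that $a\in\bbD\otimes E$ vanishes outside a bounded subset of
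$H^\kappa$. Let $\psi(u,y)$ be bounded and $C^1$ in $u$, with $D_u\psi$ bounded
on bounded sets uniformly in $y$. Then
\begin{equation}\label{eq:ibp}
\begin{gathered}
 \bbE[D_u\psi\,a]=\bbE[\psi\,\delta_y(a)],\qquad\mbox{where}\\
 \delta_y(a)=\delta(a)-\sigma^{-1}\sum_\ell\la\xi_\ell,DS_{t_\ell}(u)a\ra .
\end{gathered}
\end{equation}
To see this, fix $y$ and take as test function the product of $\psi$, the
density of $y$ given $u$, and a smooth cutoff equal to one near the support of
$a$. The cutoff drops out by the product rule. The subtracted term in
$\delta_y(a)$ is the derivative of the log-likelihood along $a$. Finally,
integrate over $y$.

Let $\chi\colon H^\kappa\to[0,1]$ be smooth, equal to one on $X_K$ and zero
outside $X_{2K}$, with $\|D\chi\|\le C/K$. Since
$\sum_j\lambda_j^{\kappa-\alpha}<\infty$, we have
\[
 c_K:=\|1-\chi\|_\bbD\to0\quad\mbox{as }K\to\infty .
\]
Fix $0<\eps\le1/2$, keep the notation $\Lambda_\pm,P_\pm,Q_\pm$, and put
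$N=N(\Lambda_-)$. Terms $o(1)$ are taken as $n\to\infty$ with $K$ and $\eps$
fixed, and are uniform in $j$.

\begin{lemma}\label{l:fields}
For large $n$ there are vector fields $a_j\in\bbD\otimes E$, vanishing outside
$X_{2K}$, with the following properties.
\begin{itemize}
\item[(i)] If $\lambda_j>\Lambda_+$, then $Q_+a_j=\chi e_j$ and
\[
 \|\delta_y(a_j)-\lambda_j^\alpha u_j\|_{L^2(\bbP)}
 \le\lambda_j^{\alpha/2}(c_K+o(1)).
\]
\item[(ii)] If $\lambda_j\le\Lambda_-$, then $w_j=\sigma^{-1}DS_T(u)a_j$
satisfies $\|w_j-e_j\|_{L^2(\mu_0;H)}\le c_K+o(1)$. Moreover
\[
 \frac1N\sum_{\lambda_j\le\Lambda_-}
 \bbE\bigl(\delta_y(a_j)+\la\xi_1,e_j\ra\bigr)^2\le c_K^2+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{l:lin} in $\cH=\bbD\otimes H$, with $A$ acting on the second
factor.

Let $M(u)$ be an operator-valued $C^1$ function on $H^\kappa$, with $M$ and $DM$
bounded. Then $\partial_j(Ma)=M\partial_ja+(\partial_jM)a$ and
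\[
 \sum_j\|\partial_jM\|^2\le\|DM\|^2\sum_j\lambda_j^{\kappa-\alpha}.
\]
So multiplication by $M$ is bounded between the corresponding tensor products
with $\bbD$, with norm at most $C\sup(\|M\|+\|DM\|)$.

Let $R(t)$ be multiplication by $\chi(u/3)R_{S_tu}$. By \eqref{eq:B1} and
Lemma~\ref{l:reg}, it obeys the bounds of Definition~\ref{d:adm} on $\cH$, with
$\rho=Ct^{-\beta}$. Holomorphy in operator norm follows from those bounds and
Cauchy's formula. Thus $\{R\}$ is admissible. A solution in $\cH$ is also a
solution in $L^2(\mu_0;H)$. By uniqueness in that space, the solution operator
$U$ acts pointwise in $u$. In particular,
\[
 \chi(u)(Ua)(u)=\chi(u)DS_T(u)a(u).
\]
By taking difference quotients, parts (a) and (d) of Lemma~\ref{l:one} also hold
for $w(t)=DS_t(u)a$, $u\in X_{2K}$.

(i) Apply Lemma~\ref{l:lin}(c) to the constant field $e_j$, and use
\eqref{eq:exp}. We get $p_j\in\bbD\otimes P_+H$ with
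\[
 \|p_j\|_\cH=o(1),\qquad\|U(e_j+p_j)\|_\cH\le n^{-1-\eps/3}.
\]
Put $a_j=\chi\,(e_j+p_j)$. Since $\Lambda_+<\lambda_j$,
\[
 \|\delta(a_j-e_j)\|_{L^2}\le\|a_j-e_j\|_{\bbD\otimes E}
 \le\lambda_j^{\alpha/2}(c_K+o(1)).
\]
Given $u$, the likelihood term in \eqref{eq:ibp} is a centred Gaussian with
variance $\sigma^{-2}\sum_\ell|DS_{t_\ell}(u)a_j|_n^2$. By \eqref{eq:alias} and
Lemma~\ref{l:one}(a),(d), its $L^2$ norm is at most
$C\sigma^{-1}(n^{-1-\eps/3}+n^{-3/2})=o(1)$.

(ii) Lemma~\ref{l:lin}(d) gives $p_j\in\bbD\otimes P_{4\Lambda}H$ with
\[
 \|p_j\|_\cH\le n^{1-\eps^2},\qquad\|Up_j-e_j\|_\cH=o(1).
\]
Put $a_j=\sigma\chi p_j$. Then $w_j=\chi e_j+o(1)$ in $L^2(\mu_0;H)$, which is
the first claim. Also
$\|\delta(a_j)\|_{L^2}\le C\Lambda^{\alpha/2}n^{-\eps^2}=o(1)$. The second moment
of $\delta_y(a_j)-\delta(a_j)+\la\xi_1,e_j\ra$ equals
\[
 \bbE|w_j-e_j|_n^2+\sum_{\ell\ge2}\bbE|\chi DS_{t_\ell}(u)p_j|_n^2 .
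\]
By Lemma~\ref{l:one}(d), all these fields have norm $O(n)$ in
$L^2(\mu_0;H^{3/2})$. So \eqref{eq:alias} lets us replace $|\cdot|_n$ by
$\|\cdot\|$ at a cost $o(1)$. The first term is then at most $c_K^2+o(1)$. By
Lemma~\ref{l:one}(d) with $\lambda=\lambda_j/2$, the others are at most
$C\lambda_j^{-1/2}+o(1)$, and the average of this over $j$ tends to zero.
\end{proof}

\begin{proof}({\em of Theorem~\ref{t:opt}})
{\em The initial condition.} Let
$r_+^2=\sum_{\lambda_j>\Lambda_+}\lambda_j^{-\alpha}$. Let $z=z(y)$ be the unit
vector in the direction of $Q_+\tilde u_n$, or a fixed unit vector of $Q_+H$ if
$Q_+\tilde u_n=0$. Put $Z=\la z,u\ra/r_+$. Then
\begin{equation}\label{eq:dist}
 \|\tilde u_n-u\|^2\ge\|Q_+u\|^2-r_+^2Z^2 .
\end{equation}
For $\lambda_j>\Lambda_+$, apply \eqref{eq:ibp} to $a_j$ and
$\psi=z_j\tanh Z$. Note that $\la z,a_j\ra=\chi z_j$. With
$\Xi_j=\delta_y(a_j)-\lambda_j^\alpha u_j$, we get
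\[
 r_+^{-1}\,\bbE[\chi z_j^2\cosh^{-2}Z]
 =\bbE[z_j(\lambda_j^\alpha u_j+\Xi_j)\tanh Z].
\]
Multiply by $\lambda_j^{-\alpha}/r_+$ and sum over $j$. By Cauchy--Schwarz and
Lemma~\ref{l:fields}(i),
\[
 \bbE[Z\tanh Z]\le\frac{\Lambda_+^{-\alpha}}{r_+^2}
 +\frac1{r_+}\Bigl(\sum_j\lambda_j^{-2\alpha}\,\bbE\Xi_j^2\Bigr)^{1/2}
 \le\frac C\Lambda+c_K+o(1).
\]
The variable $Z$ does not depend on $K$, so $Z\to0$ in probability. By
\eqref{eq:tail}, $\|Q_+u\|/r_+\to1$ almost surely, and
$r_+^2\sim(1+\eps)^{1-\alpha}r_n^2$. The first claim follows from
\eqref{eq:dist} on taking $\eps$ small.

{\em The state at time $T$.} Now let $Z$ be the vector
$P_-(S_Tu-\tilde v_n)/(\sigma\sqrt N)$. For $\lambda_j\le\Lambda_-$ we have
$D_uZ\,a_j=P_-w_j/\sqrt N$. Let $\phi$ be a smooth radial function with values
in $[0,1]$, equal to one for $\|Z\|\le1-\eps$ and zero for $\|Z\|\ge1$, with
$\|\nabla\phi\|\le2/\eps$. Apply \eqref{eq:ibp} to $a_j$ and $\psi=Z_j\phi(Z)$,
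sum over $j$, and divide by $\sqrt N$:
\[
 \frac1N\sum_j\bbE\bigl[\phi\,\la w_j,e_j\ra+Z_j\la\nabla\phi,w_j\ra\bigr]
 =\frac1{\sqrt N}\,\bbE\Bigl[\phi\sum_jZ_j\,\delta_y(a_j)\Bigr].
\]
By Cauchy--Schwarz, the terms containing $\nabla\phi$ contribute $O(N^{-1/2})$.
So Lemma~\ref{l:fields}(ii) bounds the left side from below by
$\bbE\phi-c_K-o(1)$. It bounds the right side from above by
\[
 \bbE\bigl[\phi\,\|Z\|\,N^{-1/2}\|P_-\xi_1\|\bigr]+c_K+o(1)
 =\bbE[\phi\,\|Z\|]+c_K+o(1).
\]
Hence
\[
 \eps\,\bbP(\|Z\|\le1-\eps)\le\bbE[\phi\,(1-\|Z\|)]\le2c_K+o(1).
\]
Let $n\to\infty$ and then $K\to\infty$. Since $\sigma^2N\sim(1-\eps)(r_n')^2$,
the second claim follows on taking $\eps$ small.
\end{proof}

The set of MAP estimators is nonempty and compact in $H$, and depends upper
semicontinuously on $y$. It therefore has a measurable selection $\hu=\hu(y)$.

\begin{corollary}\label{c:post}
Let Assumption~\ref{a:main} hold and let $0<\eps<1$. In probability under the
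joint law,
\[
 \mu^y\bigl(B^{(1+\eps)r_n}(\hu)\bigr)\to1,\qquad
 \sup_{z\in H}\mu^y\bigl(B^{(1-\eps)r_n}(z)\bigr)\to0 .
\]
The same holds for the posterior law of $S_Tu$, with $S_T\hu$ and $r_n'$ in
place of $\hu$ and $r_n$.
\end{corollary}

\begin{proof}
For every estimator $\tilde u$ we have
$\bbE\mu^y(B^r(\tilde u))=\bbP(\|u-\tilde u\|<r)$. The first limit follows from
Theorem~\ref{t:map}(ii) and dominated convergence. The balls are open, so the
supremum can be taken over a countable dense set. Some estimator therefore
attains it to within $1/n$, and Theorem~\ref{t:opt} gives the second limit. The
argument at time $T$ is identical.
\end{proof}

\section{Application to Variational Data Assimilation}\label{s:app}

The experiment in \cite[section 5]{DLSV} uses the prior $\cN(0,A^{-2})$, whose
draws have infinite enstrophy. Return to the original time variable. For almost
every such draw, Theorem~\ref{t:map} gives, in probability as $n\to\infty$,
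\[
 \|\hu-\utr\|^2\sim\frac{\nu t_1}{\pi\log n},\qquad
 \|S_{t_1}\hu-S_{t_1}\utr\|^2\sim\frac{4\gamma^2\log n}{\pi\nu t_1\,n^2}.
\]
By Theorem~\ref{t:opt}, no method improves either constant for truths drawn from
this prior. Neither formula involves the force or the observation times after
the first.

These statements concern global minimisers of $I$, and we make no claim about
the cost of finding them. The viscosity is fixed, and the sample size at which
the asymptotics become accurate depends on $\nu$ and $f$. The proofs use
steadiness of the force for time analyticity, and periodicity for
\eqref{eq:cancel}. Theorem~\ref{t:map} holds for fixed truths, whereas
Theorem~\ref{t:opt} and Corollary~\ref{c:post} refer to truths drawn from the
prior.

\end{document}
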